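# NP-Hardness of MCSP with a Superpolynomial Gap from Obfuscation and Circuit Lower Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract**

We prove that the Minimum Circuit Size Problem (MCSP), for general circuits and complete truth tables, is NP-hard to approximate within any polynomial of the optimum. We assume that

- (CRYPTOGRAPHY) subexponentially secure indistinguishability obfuscation exists, and
- (PROOF COMPLEXITY) some language in coNP requires nondeterministic circuits of size $2^{m-m^{1/5}}$ at all large input lengths $m$.

The reduction is randomized and many-one, and it runs in quasipolynomial time. It separates circuit size $s$ from circuit size $s^{\Omega(\log s)}$. For truth tables of length $N$, this gives hardness of approximation within a factor $2^{(\log N)^{\varepsilon}}$. Under weaker lower bound assumptions, we get the same gap from a deterministic non-adaptive reduction. Our assumptions also rule out honest Levin reductions with such a gap.

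The previous conditional NP-hardness result for MCSP, by Hirahara and Ilango (FOCS 2025), has a constant-factor gap. Goldberg, Juvekar and Kabanets (ECCC 2026) obtained a superpolynomial gap for an implicit version, in which a sampler replaces the truth table.

# 1 Introduction

In the Minimum Circuit Size Problem [KC00], one is given the truth table of a boolean function and asked for the size of its smallest circuit. The uses of MCSP in learning and cryptography need only very rough estimates of this size. It therefore matters whether even a rough estimate is NP-hard to obtain.

Hirahara and Ilango [HI25] gave the first plausible assumptions under which MCSP is NP-hard. Their reduction runs in quasipolynomial time and has a constant-factor gap. Large gaps face a specific obstacle. Mazor and Pass [MP24] showed that, under indistinguishability obfuscation ($i\mathcal O$), no Levin reduction can have a gap exceeding the size overhead of the obfuscator. (A Levin reduction is one that maps witnesses in both directions.) This left open whether polynomial-gap MCSP is NP-hard under any reduction when $i\mathcal O$ exists.

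**Implicit and explicit truth tables.** Goldberg, Juvekar and Kabanets [GJK26] answered this question for ImpMCSP, where the function $f$ is described by a circuit that samples pairs $(x,f(x))$. Their function maps a witness-encryption ciphertext, together with a proof that it is well formed, to its plaintext. The ciphertext is longer than the SAT instance. Writing down the truth table of $f$ would thus take longer than solving that instance by brute force.

We answer the question for MCSP itself. Our main construction is a substitute for witness encryption whose ciphertexts have *polylogarithmic* length.

## 1.1 Our Results

Let $\mathsf{Gap}_g\text{-}\mathsf{MCSP}$ be the problem of distinguishing truth tables of circuit complexity at most $s$ from those of circuit complexity greater than $g(s)$.

**Theorem 1** (Conditional NP-hardness of gap MCSP). *Assume the following:*

1. (CRYPTO) *subexponentially secure $i\mathcal O$ exists;*
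2. (PROOF COMPLEXITY) $\mathsf{coNP}\not\subseteq\mathsf{io\text{-}NSIZE}[2^{m-m^{1/5}}]$.

*Then, for some $\varepsilon>0$ and $g(s)=s^{\varepsilon\log s}$,*

- $\mathsf{Gap}_g\text{-}\mathsf{MCSP}$ *is NP-hard under honest randomized quasipolynomial-time many-one (half-Levin) reductions, but*
- *it is not NP-hard under honest randomized Levin reductions, even those running in time $2^{n^{o(1)}}$.*

The first item is our contribution. The second follows from the argument of [MP24].

If several queries are allowed, the reduction becomes deterministic. The near-maximum lower bound is then needed only against deterministic circuits.

**Theorem 2** (Deterministic reduction). *Assume the following:*

1. (CRYPTO) *subexponentially secure $i\mathcal O$ exists;*
2. (PROOF COMPLEXITY) $\mathsf{coNP}\not\subseteq\mathsf{io\text{-}NSIZE}[2^{m^{\delta}}]$ *for some $\delta>0$;*
3. (CIRCUIT COMPLEXITY) $\mathsf{NP}\not\subseteq\mathsf{io\text{-}SIZE}[2^{m-m^{1/5}}]$.

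*Then, for some $\varepsilon>0$ and $g(s)=s^{\varepsilon\log s}$, $\mathsf{Gap}_g\text{-}\mathsf{MCSP}$ is NP-hard under deterministic quasipolynomial-time non-adaptive reductions.*

Replacing $1/5$ by $1/(c+3)$, for any integer $c\ge2$, gives the gap $g(s)=2^{\varepsilon\log^c s}$ (Theorem 19). Since the gap exceeds every polynomial, it survives any polynomial change in the measure of complexity.

**Corollary 3.** *Under the assumptions of either theorem, and under the corresponding reductions, it is NP-hard to approximate the circuit complexity of a truth table of length $N$ within any polynomial of the optimum, or within a factor $2^{(\log N)^\varepsilon}$ for some $\varepsilon>0$. This holds over every complete finite basis, and also for $\mathsf{KT}$ complexity.*

## 1.2 Comparison to Related Work

| | Problem | Gap | Reduction |
|---|---|---|---|
| [HI25] | MCSP | constant factor | deterministic, quasipolynomial, non-adaptive |
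| [GJK26] | ImpMCSP | $s$ versus $\mathsf{subexp}(s)$ | randomized, polynomial, many-one |
| Theorem 1 | MCSP | $s$ versus $s^{\Omega(\log s)}$ | randomized, quasipolynomial, many-one |
| Theorem 2 | MCSP | $s$ versus $s^{\Omega(\log s)}$ | deterministic, quasipolynomial, non-adaptive |

**Assumptions.** The assumptions of Theorem 2 parallel the three of [HI25].

- We assume $i\mathcal O$ where they assume non-interactive witness-indistinguishable proofs (NIWIs). Given the other assumptions, ours is the stronger one. It follows from well-studied assumptions [JLS26].
- The second assumption is the same as theirs.
- They assume that $\mathsf{P^{NP}/poly}$ requires circuits of size $\Omega(2^m/m)$. We assume a smaller lower bound for a smaller class, so neither assumption is known to imply the other.

Our third assumption says that a lookup table is close to the best circuit for some language in NP. That language may have witnesses much longer than its inputs.

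The results of [GJK26] use $i\mathcal O$ and the non-existence of optimal proof systems. We do not know how to prove our theorems from those two assumptions.

**Limits on the gap.** Allender and Hirahara [AH19] showed that approximating MCSP within $N^{1-o(1)}$ is NP-intermediate if one-way functions exist. Our factor lies well below that range.

## 1.3 Our Techniques

Let $\varphi$ have size $n$. We want to encrypt a bit using $\mathsf{polylog}(n)$ bits, so that a polynomial-size decryptor exists if $\varphi$ is satisfiable, and no decryptor of size $n^{\log n}$ exists otherwise. A trusted setup does not help, because a circuit can have the trapdoor of the setup hard-wired.

**Keys without a trapdoor.** We take a block of quasipolynomial length from the truth table of a hard NP language. A *key* is a witness for a yes-instance in this block. We show that, for a noticeable fraction of blocks, a procedure with short advice must miss many of the yes-instances. This holds even if the procedure runs for much longer than the length of the block.

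**A monotone access structure.** We build a random monotone circuit whose variables are the instances in the block. It has quasipolynomial size, but its depth and its description length are polylogarithmic. If $\varphi$ is satisfiable, one set of $\mathsf{poly}(n)$ keys satisfies it for every choice of the randomness. Otherwise, a set that misses noticeably many keys is unlikely to satisfy it. The circuit asks for one bundle of keys for each symbol in an encoding of each dyadic segment of an assignment. List recovery bounds the number of segments that a deficient set can cover, and a short random fingerprint then gives these segments distinct names.

**Encryption and extraction.** A ciphertext is an obfuscated program that evaluates the monotone circuit one gate at a time, issuing a token for each true gate. In the analysis we disable false gates by a pebbling argument. If a decryptor notices that a variable has been disabled, then that variable is a yes-instance. A small decryptor for an unsatisfiable $\varphi$ would thus list nearly all yes-instances of the block, which is impossible.

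**Making the function total.** As in [GJK26], each input carries a NIWI proof that either the ciphertext is well formed or a fixed false NP statement $\psi$ holds. Their analysis turns a small circuit into a refutation of $\psi$ that includes a brute-force refutation of $\varphi$. Our $\psi$ has polylogarithmic length, so this would cost too much. We instead hard-wire $\varphi$ into a nondeterministic circuit that refutes $\psi$.

This last step is where witness recovery is lost. Extraction runs the decryptor on malformed ciphertexts, and these have no proofs when $\psi$ is false.

## 1.4 Further Related Work

The use of NIWIs, nondeterministic lower bounds for coNP and a near-maximum circuit lower bound in a reduction to MCSP is due to [HI25]. Certifying the domain of a partial function by an "OR proof" comes from [GJK26], who credit an idea of Hirahara and build on [FLS90; Ila25]. Monotone access structures were used for partial MCSP by Hirahara [Hir22]. Witness encryption was used for other variants in [HIR25; GK25], and Ilango [Ila23] treated circuits with a random oracle.

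Several of our other tools also have precedents. Umans [Uma99] used dispersers to amplify gaps in monotone minimization. List recovery inside a hash tree appears in work on multi-collision resistance [BKP18]. Our threshold test is in the spirit of [FF93], and passing to a block is a form of hardness condensation [BS06].

Short ciphertexts or shares for monotone policies are studied in [ABI+23; DJWW25]. Our security proof combines puncturing [SW14], the pebbling analysis of Yao's secret sharing [JKK+17], and the idea that a distinguisher for $i\mathcal O$ reveals where two programs differ [BCP14].

**Remainder of the paper.** Section 2 collects the tools. Section 3 builds the monotone circuit, and Section 4 builds the encryption scheme. Section 5 proves NP-hardness. Section 6 treats Levin reductions, and Section 7 lists open questions.

# 2 Preliminaries

## 2.1 Basics

Logarithms are to base 2. Circuits have arbitrary gates of fan-in at most two, and size counts gates and inputs. We write $\mathsf{CC}(T)$ for the circuit complexity of $T$. The statement $\mathcal C\not\subseteq\mathsf{io\text{-}SIZE}[S]$ means that some language in $\mathcal C$ has circuit complexity greater than $S(m)$ for all large $m$. The notation $\mathsf{NSIZE}$ refers to nondeterministic circuits.

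An instance of $\mathsf{Gap}_g\text{-}\mathsf{MCSP}$ is a pair $(T,1^s)$, where $T$ is a truth table. It is a yes-instance if $\mathsf{CC}(T)\le s$, and a no-instance if $\mathsf{CC}(T)>\max\{s,g(s)\}$.

**Definition 4** (Half-Levin and Levin reductions [MP24; GK25]). Let $R$ be a randomized many-one reduction from SAT to $\mathsf{Gap}_g\text{-}\mathsf{MCSP}$ with error at most $0.01$. It is a *Levin reduction* if there are algorithms $R_1,R_2$ such that, for every satisfiable $\varphi$, with probability at least $0.99$ over the coins $\rho$, the instance $(T,1^s)=R(\varphi;\rho)$ has both properties below.

1. For every satisfying assignment $w$, $R_1(\varphi,w,\rho)$ is a circuit for $T$ of size at most $s$.
2. For every circuit $C$ for $T$ of size at most $g(s)$, $R_2(\varphi,C,\rho)$ satisfies $\varphi$ with probability at least $0.99$.

It is *half-Levin* if only the first property is required. It is *honest* if $s\ge|\varphi|^{\Omega(1)}$. Time bounds apply to all of the algorithms.

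**Theorem 5** (PCP theorem [ALM+98]). *There are a constant $\varepsilon_0>0$ and a polynomial-time map from formulas to 3CNFs with $n$ variables and $n$ clauses, with the following properties. The number $n$ is a power of two and is at least the input length. Satisfying assignments are mapped to satisfying assignments in polynomial time. An unsatisfiable input yields a 3CNF in which every assignment violates at least $\varepsilon_0 n$ clauses.*

The normalization to $n$ variables and $n$ clauses is obtained by adding dummy variables and repeating clauses. We call a 3CNF of the last kind a *no-formula*.

## 2.2 Cryptography

A primitive is *subexponentially secure* if, for some $\delta>0$ and all large security parameters $\lambda$, circuits of size $2^{\lambda^\delta}$ have advantage at most $2^{-\lambda^\delta}$ against it. We use the following polynomial-time primitives.

- **Obfuscation** [Bar+12]. The circuit $i\mathcal O(1^\lambda,P)$ always computes the same function as $P$. Obfuscations of equivalent circuits of the same size, at most $\lambda$, are indistinguishable.
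- **A pseudorandom generator** $G\colon\{0,1\}^\lambda\to\{0,1\}^{2\lambda}$.
- **A puncturable pseudorandom function** $F\colon\{0,1\}^\lambda\to\{0,1\}^\lambda$. For any fixed set $U$ of at most two points, a punctured key evaluates $F$ outside $U$. Given this key, the values of $F$ on $U$ are indistinguishable from uniform.
- **A NIWI** for satisfiability of formulas of size at most $\lambda$. Honest proofs are always accepted. Any fixed proof of an unsatisfiable formula is accepted with probability at most $1/2$. Proofs made from two different witnesses are indistinguishable.

We pad obfuscations and proofs to lengths that depend only on $\lambda$.

**Lemma 6.** *Suppose that subexponentially secure $i\mathcal O$ exists and that $\mathsf{NP}\not\subseteq\mathsf{io\text{-}SIZE}[2^{m^\delta}]$ for some $\delta>0$. Then one-way functions and all of the primitives above exist with subexponential security.*

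One-way functions come from [Kom+22], generators from [HILL99], puncturable functions from the GGM construction (see [SW14]), and NIWIs from [BP15; SZ25]. For the subexponential forms of the first and last, see [GJK26, Lemmas 16 and 17 and the discussion before Lemma 31].

Repeat the NIWI verifier $\mathsf{poly}(\lambda)$ times. By a union bound, some fixed choice of its coins rejects every proof of every unsatisfiable formula of size at most $\lambda$. Exhaustive search finds such coins in time $2^{\mathsf{poly}(\lambda)}$. Our reductions can afford this search, so we treat the verifier as a deterministic circuit with perfect soundness.

## 2.3 Extractors and List Recovery

**Lemma 7** ([GUV09]). *For $h\ge2\mu$ and $0<\eta<1$, there is a map $\mathsf{Ext}\colon\{0,1\}^h\times[\Delta]\to\{0,1\}^\mu$, computable in time $\mathsf{poly}(h,\log(1/\eta))$, where $\Delta=\mathsf{poly}(h/\eta)$ is a power of two, with the following property. For every $K\subseteq\{0,1\}^\mu$, fewer than $2^{2\mu}$ strings $u$ satisfy*
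$$\Pr_j[\mathsf{Ext}(u,j)\in K]>|K|/2^\mu+\eta/3,$$
*and fewer than $2^{2\mu}$ strings $u$ have this probability below $|K|/2^\mu-\eta/3$.*

This is the sampling property of an explicit extractor for min-entropy $2\mu$ with error $\eta/3$.

Let $q>kn$ be prime, and let $\gamma$ generate $\mathbb F_q^*$. For $w\in\{0,1\}^n$, let $f_w(X)=\sum_{i=0}^{n-1}w_iX^i\in\mathbb F_q[X]$. The *symbols* of $w$ are
$$\sigma_a(w)=\big(f_w(a),f_w(\gamma a),\dots,f_w(\gamma^{k-1}a)\big)\in\mathbb F_q^k,\qquad a\in\mathbb F_q^*.$$
The next lemma is the list-recovery argument for folded Reed–Solomon codes [GR08; GUV09].

**Lemma 8.** *If $S\subseteq\mathbb F_q^k$ and $|S|<2^k$, then at most $q^k$ strings $w$ have all of their symbols in $S$.*

*Proof.* There are $2^k$ multilinear monomials in $k$ variables, so some nonzero multilinear polynomial $Q$ vanishes on $S$. Suppose all symbols of $w$ lie in $S$. Then $Q(f_w(X),\dots,f_w(\gamma^{k-1}X))$ has $q-1$ roots and degree at most $k(n-1)<q-1$, so it is zero.

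The polynomial $X^{q-1}-\gamma$ is irreducible over $\mathbb F_q$ [GR08]. Modulo this polynomial, $f_w(\gamma^iX)=f_w(X)^{q^i}$. So $f_w$ is a root of $Q(Z,Z^q,\dots,Z^{q^{k-1}})$ in the resulting field. This univariate polynomial is nonzero and has degree less than $q^k$. Distinct strings $w$ give distinct field elements. □

## 2.4 Parameters

Fix an integer $c\ge2$. Through Section 5, $\varphi$ is a 3CNF with $n$ variables and $n$ clauses, where $n$ is a sufficiently large power of two. Set
$$\nu=\log n,\qquad \kappa=\nu^c,\qquad \mu=4\kappa,\qquad m=\nu^{c+3}=\kappa\nu^3,\qquad \eta=n^{-2}.$$
Our no-instances will have circuit complexity greater than $2^\kappa$. Note that $2^{m-m^{1/(c+3)}}=2^m/n$, and that $2^{O(\kappa\nu^2)}\le2^{m/2}$.

# 3 A Succinct Monotone Circuit for SAT

We consider monotone circuits $\Phi$ with one variable for each $x\in\{0,1\}^\mu$. Each gate is a constant, a variable, or a binary AND or OR. One gate is the root. For $K\subseteq\{0,1\}^\mu$, let $\Phi(K)$ be the value of the root when exactly the variables in $K$ are true.

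We call $\Phi$ *succinct* if its gates have names of length $\mathsf{polylog}(n)$, and an ordinary circuit of size $\mathsf{polylog}(n)$ maps each name to the type of the gate and to its variable or children. That circuit is the *description* of $\Phi$. Unused names denote the constant 0.

A *certificate* for a gate over $K$ is a list of gates ending with that gate. Each entry must be the constant 1, a variable in $K$, an OR with a child earlier in the list, or an AND with both children earlier in the list.

**Lemma 9.** *For each $\varphi$ and each $p\in\{0,\dots,2^\mu\}$, there are succinct monotone circuits $\Phi_\omega$ of depth at most $d=O(\kappa\nu^2)$, indexed by the strings $\omega$ of a fixed length $O(\kappa\nu^2)$. Their descriptions are computable from $(\varphi,p,\omega)$ in time $\mathsf{poly}(n)$, and the following hold.*

1. ***(Completeness)*** *Let $w$ satisfy $\varphi$, and let $|Y|=p$. From $(\varphi,w,Y)$ one can compute, in quasipolynomial time, a set $H\subseteq Y$ and a hint, both of size $\mathsf{poly}(n)$. Given the hint and any $\omega$, a certificate for the root of $\Phi_\omega$ over $H$ is computable in time $\mathsf{poly}(n)$.*
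2. ***(Soundness)*** *If $\varphi$ is a no-formula and $|K|\le p-\eta2^\mu$, then $\Pr_\omega[\Phi_\omega(K)=1]\le2/n$.*

*Proof.* Let $k=2\mu$, choose a prime $kn<q\le2kn$, and put $\Lambda=q^k$. Set
$$e=4\lceil\log\Lambda\rceil+3\nu,\qquad \ell=\lceil\varepsilon_0^{-1}\ln(n\Lambda)\rceil.$$
The numbers $\log\Lambda$, $e$ and $\ell$ are all $O(\kappa\nu)$.

The string $\omega$ consists of an element $\alpha\in\mathbb F_{2^e}$ and the indices of $\ell$ clauses. For $w\in\{0,1\}^n$, define the fingerprint $\mathsf{fp}(w)=\sum_iw_i\alpha^i$. Let $\sigma_*(w)\in\mathbb F_2^{3\ell}$ list the bits of $w$ read by the $\ell$ chosen clauses. The maps $\mathsf{fp}$, $\sigma_*$ and $\sigma_a$ are additive on strings with disjoint supports.

**Key gates.** Take the extractor of Lemma 7 on inputs $u=(v,r)$, where $v\in\mathbb F_q^k$ is written in binary and $r\in\{0,1\}^{2\mu}$. It has $\Delta=\mathsf{poly}(n)$ seeds.

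For a dyadic interval $J\subseteq[\Delta]$ and $0\le i\le|J|$, the gate $\mathsf{Th}(u,J,i)$ says that at least $i$ of the variables $\mathsf{Ext}(u,j)$, $j\in J$, are true, counted with multiplicity. For $|J|=1$, it is the constant 1 or a variable. Otherwise, if $J_0,J_1$ are the halves of $J$,
$$\mathsf{Th}(u,J,i)=\bigvee_{\substack{i_0+i_1=i\\ 0\le i_0,i_1\le|J|/2}}\mathsf{Th}(u,J_0,i_0)\wedge\mathsf{Th}(u,J_1,i_1).$$
Let $\theta=\max\{0,\lceil(p/2^\mu-\eta/3)\Delta\rceil\}$, and define
$$\mathsf{Key}(v)=\bigvee_{r\in\{0,1\}^{2\mu}}\mathsf{Th}((v,r),[\Delta],\theta).$$
These gates and their names do not depend on $\omega$.

**Segment gates.** Let $I$ range over the dyadic intervals of $I_{\rm all}=\{0,\dots,n-1\}$. Let $y\in\mathbb F_{2^e}$ and $a\in\mathbb F_q^*\cup\{*\}$, and let $v$ range over the codomain of $\sigma_a$.

If $|I|=1$, the gate $B(I,y,a,v)$ is a constant. It equals 1 exactly when one of the two strings $w$ supported on $I$ has $\mathsf{fp}(w)=y$ and $\sigma_a(w)=v$. If $I$ has halves $I_0,I_1$, let
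$$B(I,y,a,v)=\bigvee_{\substack{y_0+y_1=y\\ v_0+v_1=v}}\ \bigwedge_{j\in\{0,1\}}\big(A(I_j,y_j)\wedge B(I_j,y_j,a,v_j)\big).$$
For every $I$, let
$$A(I,y)=\bigwedge_{a\in\mathbb F_q^*}\ \bigvee_{v\in\mathbb F_q^k}\big(B(I,y,a,v)\wedge\mathsf{Key}(v)\big).$$
The root is the OR of $A(I_{\rm all},y)\wedge B(I_{\rm all},y,*,v)$, over all $y$ and all $v\in\mathbb F_2^{3\ell}$ whose $\ell$ triples satisfy their respective clauses.

Replace each large AND or OR by a binary tree, whose nodes are named by the prefixes of the binary encoding of its index. Leaves with an invalid index are the constant 1 in an AND and the constant 0 in an OR. The resulting circuit is succinct. Each of the $\nu+1$ levels of intervals contributes depth $O(\kappa\nu)$, and a key gate has depth $O(\mu+\log^2\Delta)=O(\kappa)$. So the total depth is $O(\kappa\nu^2)$.

**Completeness.** Fix $v$. By Lemma 7, one of the $2^{2\mu}$ choices of $r$ gives at least $\theta$ seeds $j$ with $\mathsf{Ext}((v,r),j)\in Y$. So $\mathsf{Key}(v)$ is true under $Y$. Following one true term of each OR gives a certificate for it with $\Delta\cdot\mathsf{polylog}(n)$ gates.

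Let $w_I$ be $w$ with all coordinates outside $I$ set to zero. The hint contains $\varphi$, $p$, $w$, and these certificates for the fewer than $2nq$ symbols $\sigma_a(w_I)$ with $a\in\mathbb F_q^*$. Let $H$ be the set of variables that occur in them.

Given $\omega$, process the intervals from the bottom up. By additivity, we can certify $B(I,\mathsf{fp}(w_I),a,\sigma_a(w_I))$ for every $a$, and then $A(I,\mathsf{fp}(w_I))$. The root follows because $w$ satisfies every clause. Each OR contributes one path of its binary tree, and each AND has fan-in at most $q$. The certificate therefore has size $\mathsf{poly}(n)$ and is computed in time $\mathsf{poly}(n)$.

**Soundness.** Evaluate all gates under $K$. If $\mathsf{Key}(v)$ is true, then for some $r$,
$$\Pr_j[\mathsf{Ext}((v,r),j)\in K]\ge p/2^\mu-\eta/3\ge|K|/2^\mu+2\eta/3.$$
By Lemma 7, this happens for fewer than $2^k$ values of $v$. Call a string $w$ *covered* if $\mathsf{Key}(\sigma_a(w))$ is true for all $a\in\mathbb F_q^*$. By Lemma 8, at most $\Lambda$ strings are covered.

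A *candidate for $I$* is a string $w$ supported on $I$ such that either $|I|=1$, or both $w_{I_0}$ and $w_{I_1}$ are covered. Each interval has at most $\Lambda^2$ candidates. Neither notion depends on $\omega$. Consider two bad events.

- Two distinct candidates for the same interval have equal fingerprints. This has probability at most $2n\cdot(\Lambda^4/2)\cdot n/2^e\le1/n$.
- Some covered string satisfies all $\ell$ chosen clauses. This has probability at most $\Lambda(1-\varepsilon_0)^\ell\le1/n$.

Suppose that neither event occurs. We prove two statements by induction on $|I|$.

(i) If $B(I,y,a,v)$ is true, some candidate $w$ for $I$ has $\mathsf{fp}(w)=y$ and $\sigma_a(w)=v$.

(ii) If $A(I,y)$ is true, some covered candidate for $I$ has fingerprint $y$.

For $|I|=1$, statement (i) holds by definition. For any $I$, statement (i) implies (ii). Indeed, for each $a\in\mathbb F_q^*$ it gives a candidate with fingerprint $y$ whose symbol at $a$ has a true key gate. These candidates coincide, because their fingerprints are equal.

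Now let $|I|>1$, and take a true term of $B(I,y,a,v)$. For each half $I_j$, statement (i) gives a candidate $w^{(j)}$ with fingerprint $y_j$ and $\sigma_a(w^{(j)})=v_j$. By (ii) and the distinctness of fingerprints, $w^{(j)}$ is covered. Hence $w^{(0)}+w^{(1)}$ is a candidate for $I$, and it satisfies (i) by additivity.

If the root were true, (i) and (ii) would in the same way give a covered string satisfying all chosen clauses. So the root is false. □

# 4 Encryption with Short Ciphertexts

Fix a language $L\in\mathsf{NP}$. For $z\in\{0,1\}^{m-\mu}$, define the *block*
$$Y_z=\{x\in\{0,1\}^\mu: zx\in L\}.$$
Choose $\lambda=\mathsf{polylog}(n)$ larger than $m$ and than the length of gate names. Take it large enough that, at security parameters $\lambda$ and above, circuits of size $2^m$ have advantage at most $2^{-m}$ against each of our primitives. Pad gate names to $\lambda$ bits.

## 4.1 The Scheme

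Fix $\varphi,p,z,\omega$, and sample a puncturable function $F$. Call $t$ a *token* for a gate $g$ of $\Phi_\omega$ if $G(t)=G(F(g))$. For a bit $b$ and a set $Z$ of at most $2d+1$ *disabled* gates, define the following program.

> **Program $P_{F,b,Z}$.**
>
> On input $(\mathsf{open},t)$, output $b$ if $t$ is a token for the root.
>
> On input $(g,t_0,t_1,u)$ with $g\notin Z$, output $F(g)$ if one of the following holds:
> - $g$ is the constant 1;
> - $g$ is a variable $x$, and $u$ is a witness for $zx\in L$;
> - $g=g_0\wedge g_1$, and $t_j$ is a token for $g_j$ for both $j$;
> - $g=g_0\vee g_1$, and $t_j$ is a token for $g_j$ for some $j$.
>
> In all other cases, output $\bot$.

Pad these programs, and the variants used in Lemma 12, to a common size $\mathsf{poly}(\lambda)\ge\lambda$. Use that size as the security parameter of $i\mathcal O$. Let $\mathcal H(b,Z)$ be the distribution of $i\mathcal O(P_{F,b,Z})$. With $\varphi$ and $p$ left implicit, define
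$$\mathsf{Enc}_{z,\omega}(b)=\mathcal H(b,\emptyset).$$

**Lemma 10.** *Ciphertexts have length $\mathsf{polylog}(n)$, and the supports of $\mathsf{Enc}_{z,\omega}(0)$ and $\mathsf{Enc}_{z,\omega}(1)$ are disjoint. Given a certificate for the root over $Y_z$, and witnesses for its variables, every ciphertext in these supports can be decrypted in polynomial time.*

*Proof.* On inputs $(\mathsf{open},t)$, an encryption of $b$ outputs only $b$ or $\bot$, and it outputs $b$ for $t=F(\mathrm{root})$. So the ciphertext determines $b$. To decrypt, obtain a token for each gate of the certificate in order, and then open. □

## 4.2 Disabling Gates

Let $g\notin Z$. Passing from $Z$ to $Z\cup\{g\}$, or back, is a *$K$-move at $g$* if $g$ is one of the following:

- the constant 0;
- a variable outside $K$;
- an AND with a child in $Z$;
- an OR with both children in $Z$.

**Lemma 11** (Pebbling, cf. [JKK+17]). *If $\Phi_\omega(K)=0$, then a sequence of at most $5^d$ $K$-moves leads from $\emptyset$ to $\{\mathrm{root}\}$ through sets of size at most $2d+1$. It is computable from $K$ and the description of $\Phi_\omega$ in time $2^{O(\kappa\nu^2)}$.*

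*Proof.* We prove the corresponding statement for every false gate $g$, by induction on its height $j$. For $j=0$, one move suffices. If $g$ is an OR, let $g_0,g_1$ be its children. If $g$ is an AND, let $g_0=g_1$ be a false child.

Adding a fixed set to every member of a sequence of moves gives another sequence of moves, once repetitions are dropped. So the sequences for $g_0$ and $g_1$, one move at $g$, and the two sequences in reverse realize the chain
$$\emptyset\to\{g_0\}\to\{g_0,g_1\}\to\{g_0,g_1,g\}\to\{g_0,g\}\to\{g\}.$$
This takes at most $4\cdot5^{j-1}+1\le5^j$ moves, through sets of size at most $2j+1$. False children are found by recursive evaluation. □

Write $\approx$ when circuits of size $2^{\kappa+1}$ have distinguishing advantage $O(2^{-m})$.

**Lemma 12.** *If two sets $Z,Z'$ of size at most $2d+1$ differ by a $Y_z$-move, then $\mathcal H(b,Z)\approx\mathcal H(b,Z')$. Moreover, $\mathcal H(0,\{\mathrm{root}\})\approx\mathcal H(1,\{\mathrm{root}\})$.*

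*Proof.* For $U\subseteq Z$ with $|U|\le2$, let $P^U_{F,b,Z}$ be the variant in which no string counts as a token for a gate in $U$. We first show that
$$i\mathcal O(P_{F,b,Z})\approx i\mathcal O(P^U_{F,b,Z}).\tag{1}$$
A gate $h\in U$ is disabled, so the program uses $F(h)$ only through the value $G(F(h))$. We make four changes.

1. Puncture the key at $U$, and hard-wire the values $G(F(h))$ for $h\in U$. The function is unchanged, so $i\mathcal O$ security applies.
2. Replace each $F(h)$, $h\in U$, by a uniform string, using the security of $F$.
3. Replace each hard-wired value by a uniform $2\lambda$-bit string, using the security of $G$.
4. Except with probability $2^{1-\lambda}$, these strings lie outside the range of $G$. The program is then equivalent to $P^U_{F,b,Z}$, and we switch to that program by $i\mathcal O$ security.

This proves (1).

Now let $Z'=Z\cup\{g\}$. If $g$ is the constant 0 or a variable outside $Y_z$, the programs for $Z$ and $Z'$ are already equivalent. If $g$ is an AND or an OR, let $U$ be the set of its children that lie in $Z$. Then $P^U_{F,b,Z}$ outputs $\bot$ on every input naming $g$, so it is equivalent to $P^U_{F,b,Z'}$. The claim follows from $i\mathcal O$ security and two uses of (1).

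For the last statement, take $U=Z=\{\mathrm{root}\}$. The function computed by $P^U_{F,b,Z}$ does not depend on $b$. □

## 4.3 Extracting Yes-Instances from a Decryptor

An *advice triple* $(\varphi,p,D)$ consists of a 3CNF $\varphi$, a number $p\le2^\mu$, and a circuit $D(\omega,ct)$ of size at most $2^{\kappa+1}$. It can be written with $2^{2\kappa}$ bits.

**Lemma 13.** *There is a circuit $\mathcal X$ of size $2^{O(\kappa\nu^2)}$ that, given any $z$ and any advice triple $(\varphi,p,D)$, outputs the characteristic vector of a set $K\subseteq Y_z$ with the following property. For every $\omega$ with $\Phi_\omega(K)=0$,*
$$\Pr_{b,\ ct\sim\mathsf{Enc}_{z,\omega}(b)}[D(\omega,ct)=b]\le0.55.$$

*Proof.* Let $\xi=5^{-d}/100$. Since $d=O(\kappa\nu^2)$, we have $2^{-m}=o(\xi)$. Let $\mathrm{acc}(\omega,b,Z)$ be the probability that $D(\omega,\cdot)$ outputs 1 on the distribution $\mathcal H(b,Z)$ defined from $\Phi_\omega$. Consider the following randomized procedure, starting from $K=\emptyset$.

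1. For every $\omega$ with $\Phi_\omega(K)=0$, compute the sequence of Lemma 11.
2. For each $b$ and each move at a variable in these sequences, estimate by sampling the change in $\mathrm{acc}(\omega,b,\cdot)$, to within $\xi/2$.
3. If some estimate exceeds $\xi$ in absolute value, add the variable of one such move to $K$ and return to step 1. Otherwise output $K$.

Each round except the last adds a new element, so there are at most $2^\mu+1$ rounds. Sampling from $\mathcal H(b,Z)$ uses the verifier for $L$, but needs no witnesses.

Suppose all estimates are accurate. When a variable $x$ is added, its move changes $\mathrm{acc}$ by more than $\xi/2$. By Lemma 12 this is not a $Y_z$-move, so $x\in Y_z$.

In the last round, each move at a variable changes $\mathrm{acc}$ by at most $2\xi$. Every other move is a $Y_z$-move, so the same bound holds by Lemma 12. Using the second part of that lemma, for every $\omega$ with $\Phi_\omega(K)=0$ we get
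$$|\mathrm{acc}(\omega,1,\emptyset)-\mathrm{acc}(\omega,0,\emptyset)|\le2\cdot5^d\cdot2\xi+O(2^{-m})\le0.1.$$
This gives the stated bound on the success probability of $D$.

Use $2^{3\kappa}/\xi^2$ fresh samples for each estimate. By Hoeffding's inequality, an estimate fails with probability $\exp(-\Omega(2^{3\kappa}))$. A run makes $2^{O(\kappa\nu^2)}$ estimates, and the input has at most $m+2^{2\kappa}$ bits. By a union bound, one choice of coins makes all estimates accurate on all inputs. Fix these coins. The procedure runs in time $2^{O(\kappa\nu^2)}$, so it yields the required circuit. □

# 5 NP-Hardness of Gap MCSP

From now on, let $L\in\mathsf{NP}$ have circuit complexity greater than $2^{m-m^{1/(c+3)}}=2^m/n$ at input length $m$.

## 5.1 Hard Blocks

Call $z$ *hard* if, for every advice triple, the set $\mathcal X(z,\varphi,p,D)$ has at most $|Y_z|-\eta2^\mu$ elements. The circuit $\mathcal X$ is much larger than a single block. Hard blocks exist because one copy of $\mathcal X$ serves all blocks at once.

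**Lemma 14.** *At least an $\eta$ fraction of the strings $z$ are hard.*

*Proof.* Suppose not. We build a small circuit for $L$ on inputs $zx$.

For each $z$ that is not hard, choose an advice triple on which $\mathcal X$ misses fewer than $\eta2^\mu$ elements of $Y_z$, and list those elements. For each hard $z$, choose any advice triple and the empty list. This data has $O(2^{2\kappa}+\eta\mu2^\mu)$ bits per block. A lookup table computing it from $z$ has size
$$O\big(2^{m-\mu}(2^{2\kappa}+\eta\mu2^\mu)\big)=O(\eta\mu2^m).$$

The circuit looks up the data for $z$ and runs $\mathcal X$. It accepts if $x$ is in the resulting set or in the list. These steps add $2^{O(\kappa\nu^2)}\le2^{m/2}$ gates. It also accepts all members of $L$ that lie in hard blocks, using a DNF of size $O(\eta m2^m)$.

Since $\mathcal X$ always outputs a subset of $Y_z$, this circuit computes $L$. Its size is $O(m2^m/n^2)<2^m/n$, a contradiction. □

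In the rest of this section, $\mathsf{Enc}_{z,\omega}$ always uses the value $p=|Y_z|$.

**Lemma 15.** *If $\varphi$ is a no-formula and $z$ is hard, then every circuit $D$ of size at most $2^{\kappa+1}$ satisfies*
$$\Pr_{\omega,\ b,\ ct\sim\mathsf{Enc}_{z,\omega}(b)}[D(\omega,ct)=b]\le0.6.$$

*Proof.* Let $K=\mathcal X(z,\varphi,p,D)$. Since $z$ is hard, $|K|\le p-\eta2^\mu$. By Lemma 9, $\Phi_\omega(K)=0$ for all but a $2/n$ fraction of the strings $\omega$. By Lemma 13, $D$ succeeds with probability at most $0.55+2/n$. □

## 5.2 The Truth Tables

Let $L'\in\mathsf{NP}$ and $m'=\mathsf{polylog}(n)$, both to be chosen later. For $\psi\in\{0,1\}^{m'}$, let $\chi_{z,\psi}(\omega,ct)$ be the Cook–Levin formula for the statement

> $ct$ is in the support of $\mathsf{Enc}_{z,\omega}(b)$ for some $b$, or $\psi\in L'$.

This formula contains the description of $\Phi_\omega$, but not $\varphi$ itself, so it has size $\mathsf{polylog}(n)$. Given $\varphi$ and $p$, it is computable in time $\mathsf{poly}(n)$. A satisfying assignment can be computed either from $b$ and the encryption coins, or from a witness for $\psi$. We run the NIWI at a polylogarithmic security parameter exceeding both $\lambda$ and the size of this formula.

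**Definition 16.** Set $T_{z,\psi}(\omega,ct,\pi)=1$ if $\pi$ is an accepted proof of $\chi_{z,\psi}(\omega,ct)$ and $ct$ is in the support of $\mathsf{Enc}_{z,\omega}(1)$. Set it to 0 otherwise.

This is a total function on $\mathsf{polylog}(n)$ bits. Exhaustive search computes $Y_z$, the coins of the NIWI verifier, and the whole truth table in quasipolynomial time.

**Lemma 17** (Completeness). *There is a polynomial $s_0(n)\ge n$ such that, if $\varphi$ is satisfiable and $\psi\notin L'$, then $\mathsf{CC}(T_{z,\psi})\le s_0(n)$ for every $z$. Such a circuit is computable from a satisfying assignment in quasipolynomial time.*

*Proof.* Apply Lemma 9 with $Y=Y_z$. Hard-wire the hint, the strings $z$ and $\psi$, and a witness for $zx\in L$ for each $x\in H$.

The circuit outputs 0 if $\pi$ is rejected. Otherwise $ct$ is a well-formed ciphertext, by perfect soundness and the fact that $\psi\notin L'$. The circuit then computes a certificate for the root of $\Phi_\omega$ and decrypts $ct$ by Lemma 10. All of this takes time $\mathsf{poly}(n)$. □

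**Lemma 18** (Soundness). *Let $\varphi$ be a no-formula, and let $z$ be hard. There is a nondeterministic circuit $\mathcal N$ of size $2^{O(\kappa)}$, on inputs $\psi\in\{0,1\}^{m'}$, that*

- *rejects every $\psi\in L'$, and*
- *accepts every $\psi$ with $\mathsf{CC}(T_{z,\psi})\le2^\kappa$.*

*Proof.* A *seed* consists of $\omega$, a bit $b$, encryption coins and prover coins. Together with $\psi$, it determines an example $(\omega,ct,\pi)$ with label $b$, where $ct$ encrypts $b$ and $\pi$ is made from the encryption coins. By completeness of the NIWI and Lemma 10, $T_{z,\psi}(\omega,ct,\pi)=b$ for every seed.

Let $\psi\in L'$, and let $C$ have size at most $2^\kappa$. We claim that $C$ predicts the label for a random seed with probability at most $2/3$.

For each fixed $\omega$, $b$ and choice of encryption coins, replace $\pi$ by a proof made from a fixed witness for $\psi$. By witness indistinguishability, the success probability changes by at most $2^{-m}$. The new proof is generated from $(\omega,ct)$ alone. Fixing the best prover coins gives a circuit $D(\omega,ct)$ of size $2^\kappa+\mathsf{poly}(n)\le2^{\kappa+1}$. By Lemma 15, $C$ succeeds with probability at most $0.6+2^{-m}\le2/3$, as claimed.

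Choose $2^{2\kappa}$ independent seeds. The probability that there are $\psi\in L'$ and $C$ of size at most $2^\kappa$, with $C$ correct on all the resulting examples, is at most
$$2^{m'}\cdot2^{O(\kappa2^\kappa)}\cdot(2/3)^{2^{2\kappa}}<1.$$
Fix seeds for which this does not happen, and hard-wire them together with $\varphi$, $p$ and $z$.

On input $\psi$, the circuit $\mathcal N$ computes the examples, guesses a circuit of size at most $2^\kappa$, and accepts if that circuit predicts every label. By the choice of seeds, it rejects every $\psi\in L'$. If $T_{z,\psi}$ has a circuit of size at most $2^\kappa$, that circuit is an accepting guess. □

## 5.3 The Reductions

**Theorem 19.** *Let $c\ge2$ be an integer, and assume that subexponentially secure $i\mathcal O$ exists. In each case below there are a polynomial $s$ and a quasipolynomial-time algorithm with the stated behavior on 3CNFs $\varphi$ as in Theorem 5, for all large $n$.*

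1. *Assume $\mathsf{NP}\not\subseteq\mathsf{io\text{-}SIZE}[2^{m-m^{1/(c+3)}}]$, and $\mathsf{coNP}\not\subseteq\mathsf{io\text{-}NSIZE}[2^{m^\delta}]$ for some $\delta>0$. The algorithm is deterministic and outputs a list of truth tables. If $\varphi$ is satisfiable, all of them have circuit complexity at most $s(n)$. If $\varphi$ is a no-formula, at least one has circuit complexity greater than $2^{\log^cn}$.*
2. *Assume $\mathsf{coNP}\not\subseteq\mathsf{io\text{-}NSIZE}[2^{m-m^{1/(c+3)}}]$. The algorithm is randomized and outputs one truth table $T$. If $\varphi$ is satisfiable, then always $\mathsf{CC}(T)\le s(n)$, and such a circuit is computable in quasipolynomial time from a satisfying assignment and the coins. If $\varphi$ is a no-formula, then $\mathsf{CC}(T)>2^{\log^cn}$ with probability at least $1-2^{-n}$.*

*Proof.* In both cases, Lemma 6 provides the cryptographic primitives.

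**Item (1).** Let $L$ be given by the first assumption. Let $L'\in\mathsf{NP}$ be the complement of the language given by the second. Choose $m'=\mathsf{polylog}(n)$ with $(m')^\delta\ge\kappa\nu$. Output $T_{z,\psi}$ for every $z$ and every $\psi\in\{0,1\}^{m'}\setminus L'$.

If $\varphi$ is satisfiable, Lemma 17 applies to every table. Suppose that $\varphi$ is a no-formula and that every table has complexity at most $2^\kappa$. Take a hard $z$, which exists by Lemma 14. The circuit of Lemma 18 then accepts exactly the complement of $L'$ at length $m'$. Its size is $2^{O(\kappa)}\le2^{(m')^\delta}$, a contradiction.

**Item (2).** Let $L=L'$ be the complement of the language given by the assumption, and let $m'=m$. A deterministic circuit for $L$ gives one of the same size for its complement, so Lemma 14 applies to $L$.

Sample $n^5$ independent uniform pairs $(z_i,\psi_i)$, and output the truth table of
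$$T(i,\omega,ct,\pi)=\begin{cases}T_{z_i,\psi_i}(\omega,ct,\pi)&\text{if }\psi_i\notin L,\\ 0&\text{otherwise.}\end{cases}$$
If $\varphi$ is satisfiable, the circuits of Lemma 17 combine into a circuit for $T$ of size $O(n^5s_0(n))$.

Let $\varphi$ be a no-formula and let $z$ be hard. The circuit $\mathcal N$ of Lemma 18 must reject at least $\eta2^m$ strings outside $L$. Otherwise, adding a DNF for those strings would give a nondeterministic circuit for the complement of $L$ of size $2^{O(\kappa)}+O(\eta m2^m)<2^m/n$. Every rejected $\psi$ has $\mathsf{CC}(T_{z,\psi})>2^\kappa$.

By Lemma 14, each pair therefore satisfies $\psi_i\notin L$ and $\mathsf{CC}(T_{z_i,\psi_i})>2^\kappa$ with probability at least $\eta^2=n^{-4}$. Some pair does so except with probability $(1-n^{-4})^{n^5}\le2^{-n}$. Restricting $T$ to that value of $i$ shows that $\mathsf{CC}(T)>2^\kappa$. □

*Proof of Theorem 2 and the first item of Theorem 1.* Compose Theorem 5 with Theorem 19, padding the input so that $n$ is large enough. We may take $s(n)=n^a$ for a constant $a\ge1$. Then $2^{\log^cn}=2^{\varepsilon\log^cs}$ with $\varepsilon=a^{-c}$. Set $c=2$. □

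*Proof of Corollary 3.* The truth tables have length $N=2^{\mathsf{polylog}(n)}$. The ratio between the two thresholds is $2^{\Omega(\log^2n)}$, which is at least $2^{(\log N)^\varepsilon}$ for some $\varepsilon>0$. Circuit size over any complete finite basis is polynomially related to $\mathsf{CC}$, up to the number of inputs. So is $\mathsf{KT}$ complexity [ABK+06, Theorem 11]. For these measures, the thresholds remain $\mathsf{poly}(n)$ and $2^{\Omega(\log^2n)}$. □

# 6 Conditional Impossibility of Levin Reductions

The following is the barrier of Mazor and Pass [MP24], stated for the running times we need; compare [GJK26, Theorem 43]. We include a short proof. Together with Lemma 6, it gives the second item of Theorem 1.

**Theorem 20.** *Assume that subexponentially secure $i\mathcal O$ and one-way functions exist. If $g$ grows faster than every polynomial, there is no honest randomized Levin reduction from SAT to $\mathsf{Gap}_g\text{-}\mathsf{MCSP}$ running in time $2^{n^{o(1)}}$.*

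*Proof.* Suppose that $(R,R_1,R_2)$ is such a reduction, and let $f$ be the one-way function. For $b\in\{0,1\}$, consider the following experiment.

1. Sample $x_0,x_1$ uniformly, and set $y_i=f(x_i)$. Let $\varphi$ express that some pair $(i,x)$ satisfies $f(x)=y_i$.
2. Compute $(T,1^s)=R(\varphi;\rho)$. Apply $R_1$ to the witness $(b,x_b)$ to obtain a circuit, and abort if its size exceeds $s$.
3. Pad the circuit to size $s$ and obfuscate it with security parameter $s$. Apply $R_2$ to the result, which has size $\mathsf{poly}(s)\le g(s)$.

Let $p_{b,i}$ be the probability that experiment $b$ returns a valid witness of the form $(i,x)$. By Definition 4, $p_{0,0}+p_{0,1}\ge0.98$.

Experiment $b$ can be run from $x_b$ and $y_{1-b}$ alone. By one-wayness, $p_{0,1}$ and $p_{1,0}$ are therefore $o(1)$.

With probability at least $0.99$ over $\rho$, both witnesses yield circuits for the same function $T$. The reduction is honest, so $i\mathcal O$ at parameter $s$ is secure against $R_2$. Hence $p_{0,0}\le p_{1,0}+0.01+o(1)$. These three statements are contradictory. □

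# 7 Open Questions

Can the reduction be made to run in polynomial time, or the factor be raised to $N^{\varepsilon}$? In our approach, either would require ciphertexts and proofs whose length is logarithmic in the size of the adversary. Can the near-maximum lower bound be relaxed to $2^{\varepsilon m}$, or replaced by the non-existence of optimal proof systems? Can a superpolynomial gap be obtained without obfuscation?

# References

[ABI+23] B. Applebaum, A. Beimel, Y. Ishai, E. Kushilevitz, T. Liu, and V. Vaikuntanathan. "Succinct Computational Secret Sharing". STOC 2023.

[ABK+06] E. Allender, H. Buhrman, M. Koucký, D. van Melkebeek, and D. Ronneburger. "Power from Random Strings". *SIAM J. Comput.* 35.6 (2006).

[AH19] E. Allender and S. Hirahara. "New Insights on the (Non-)Hardness of Circuit Minimization and Related Problems". *ACM Trans. Comput. Theory* 11.4 (2019).

[ALM+98] S. Arora, C. Lund, R. Motwani, M. Sudan, and M. Szegedy. "Proof Verification and the Hardness of Approximation Problems". *J. ACM* 45.3 (1998).

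[Bar+12] B. Barak et al. "On the (Im)possibility of Obfuscating Programs". *J. ACM* 59.2 (2012).

[BCP14] E. Boyle, K.-M. Chung, and R. Pass. "On Extractability Obfuscation". TCC 2014.

[BKP18] N. Bitansky, Y. T. Kalai, and O. Paneth. "Multi-Collision Resistance: A Paradigm for Keyless Hash Functions". STOC 2018.

[BP15] N. Bitansky and O. Paneth. "ZAPs and Non-Interactive Witness Indistinguishability from Indistinguishability Obfuscation". TCC 2015.

[BS06] J. Buresh-Oppenheim and R. Santhanam. "Making Hard Problems Harder". CCC 2006.

[DJWW25] L. Devadas, A. Jain, B. Waters, and D. J. Wu. "Succinct Witness Encryption for Batch Languages and Applications". Cryptology ePrint Archive, Paper 2025/944.

[FF93] J. Feigenbaum and L. Fortnow. "Random-Self-Reducibility of Complete Sets". *SIAM J. Comput.* 22.5 (1993).

[FLS90] U. Feige, D. Lapidot, and A. Shamir. "Multiple Non-Interactive Zero Knowledge Proofs Based on a Single Random String". FOCS 1990.

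[GJK26] H. Goldberg, M. Juvekar, and V. Kabanets. "Non-Levin NP-Hardness of Implicit MCSP and PAC Learning under Few Assumptions". ECCC Report No. 91 (2026).

[GK25] H. Goldberg and V. Kabanets. "Witness Encryption and NP-Hardness of Learning". CCC 2025.

[GR08] V. Guruswami and A. Rudra. "Explicit Codes Achieving List Decoding Capacity: Error-Correction with Optimal Redundancy". *IEEE Trans. Inf. Theory* 54.1 (2008).

[GUV09] V. Guruswami, C. Umans, and S. Vadhan. "Unbalanced Expanders and Randomness Extractors from Parvaresh–Vardy Codes". *J. ACM* 56.4 (2009).

[HI25] S. Hirahara and R. Ilango. "NP-hardness of the Minimum Circuit Size Problem from Well-Studied Assumptions". FOCS 2025.

[HILL99] J. Håstad, R. Impagliazzo, L. A. Levin, and M. Luby. "A Pseudorandom Generator from any One-way Function". *SIAM J. Comput.* 28.4 (1999).

[Hir22] S. Hirahara. "NP-Hardness of Learning Programs and Partial MCSP". FOCS 2022.

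[HIR25] Y. Huang, R. Ilango, and H. Ren. "NP-Hardness of Approximating Meta-Complexity: A Cryptographic Approach". *SIAM J. Comput.* 54.4 (2025).

[Ila23] R. Ilango. "SAT Reduces to the Minimum Circuit Size Problem with a Random Oracle". FOCS 2023.

[Ila25] R. Ilango. "Gödel in Cryptography: Effectively Zero-Knowledge Proofs for NP with No Interaction, No Setup, and Perfect Soundness". FOCS 2025.

[JKK+17] Z. Jafargholi, C. Kamath, K. Klein, I. Komargodski, K. Pietrzak, and D. Wichs. "Be Adaptive, Avoid Overcommitting". CRYPTO 2017.

[JLS26] A. Jain, H. Lin, and A. Sahai. "Indistinguishability Obfuscation from Well-Founded Assumptions". *J. ACM* 73.1 (2026).

[KC00] V. Kabanets and J.-Y. Cai. "Circuit Minimization Problem". STOC 2000.

[Kom+22] I. Komargodski, T. Moran, M. Naor, R. Pass, A. Rosen, and E. Yogev. "One-Way Functions and (Im)perfect Obfuscation". *SIAM J. Comput.* 51.6 (2022).

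[MP24] N. Mazor and R. Pass. "Gap MCSP Is Not (Levin) NP-Complete in Obfustopia". CCC 2024.

[SW14] A. Sahai and B. Waters. "How to Use Indistinguishability Obfuscation: Deniable Encryption, and More". STOC 2014.

[SZ25] O. Shmueli and M. Zhandry. "On One-Shot Signatures, Quantum vs. Classical Binding, and Obfuscating Permutations". CRYPTO 2025.

[Uma99] C. Umans. "Hardness of Approximating $\Sigma_2^p$ Minimization Problems". FOCS 1999.
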